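\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Flow Behind the Map:\\Learning Through Chaos in the Depth Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hofmann recently showed that gradient descent on a balanced scalar chain converges, at large depth, to a Ricker-type map whose attractors range from fixed points to chaos. That chain has a single degree of freedom. We determine what the same dynamics does to a network that has features to learn from data. For a class of depth-$L$ networks with square loss, the scale of the output obeys the Ricker map, while the weights follow the curve traced by gradient flow. The oscillation changes only the clock. This holds for arbitrary data and for every learning rate up to $(1-\varepsilon)\log L$ times the edge of stability, and the factor $\log L$ is sharp. Sharpness grows in proportion to the explained variance, so learning carries the network past the edge and through the bifurcation diagram.

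If the network fits the data with a nondegenerate tangent kernel, the weights then follow a second curve, along which sharpness decreases. This curve is also independent of the learning rate, which selects the stopping point on it: where the sharpness falls to two over the step size. No assumption is made on the amplitude, periodicity, or mixing of the oscillation. We apply the theory to nonlinear residual networks with trainable gains, including stochastic training at any batch size, and to wide linear networks with small initialization.
\end{abstract}

\tableofcontents

\section{Introduction}

A century ago, Volterra found that two interacting species may oscillate forever and still keep, on average, exactly their equilibrium numbers \cite{volterra}. The oscillation is large, yet for some purposes it is invisible. This paper finds a law of the same kind in the training of deep networks.

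Our question is what a network learns when gradient descent,
\[
 \theta_{t+1}=\theta_t-a\nabla\ell(\theta_t),
\]
is run far beyond its stability threshold. Experiments show that training continues to make progress after the sharpness, the largest Hessian eigenvalue, has reached $2/a$ \cite{cohen}. The general explanations of this fact expand around a small oscillation of period two \cite{damian,central,berthier}. Large and chaotic oscillations are understood mainly in models with very few effective degrees of freedom \cite{liang,moon,hofmann}.

Our starting point is the depth limit of Hofmann \cite{hofmann}. For a balanced chain of $L$ scalar weights and the step size $a=2c/L$, the output $u$ evolves in the limit by
\begin{equation}\label{eq:ricker}
 h_c(u)=u\exp\{2cu(1-u)\}.
\end{equation}
The edge is $c=1$, and the period-doubling cascade accumulates near $c=1.327$. Hofmann proposes that scalar maps of this kind organize the training of richer networks. He establishes the reduction on invariant manifolds, and leaves aside anisotropic data and progressive sharpening.

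We prove the reduction for open sets of initializations, with general data and nonlinear layers, and we determine the motion of all remaining variables.

\medskip
\emph{Part I} develops the theory under depth-uniform smoothness bounds. At fixed $c$, there are three time scales. From step to step, the output scale follows \eqref{eq:ricker}. Over $L$ steps, the weights follow a \emph{learning flow} that does not depend on the learning rate (Theorem~\ref{thm:learn}, the main result). Over $L^2$ steps or more, they follow a \emph{selection flow}, which does not depend on it either (Theorem~\ref{thm:select}). They stop when the sharpness returns to $2/a$ (Theorem~\ref{thm:stop}).

\medskip
\emph{Part II} turns to networks. For nonlinear residual networks with trainable gains, the learning theorem holds from every bounded initialization that correlates positively with the labels, with no assumption on the trajectory. It survives minibatching and label noise. For wide linear networks we follow both flows from small initialization. There the oscillations \emph{unbalance} a balanced network, by a factor that we compute from the data.

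\medskip
In these networks, then, the finite-step map and gradient flow are both accurate, for different observables. The function computed by the network may be chaotic, while every layer moves along the gradient-flow curve.

\part{One Map and Two Flows}

\section{The Ricker Factor}\label{sec:factor}

\subsection{Scale and Shape}

Let $f(\theta)\in\mathcal Y$ collect the outputs of a network on the training set, and let $y\in\mathcal Y$ collect the labels. We normalize $\|y\|=1$ and use the loss $\ell=\frac12\|f-y\|^2$. Where $F=\ip fy$ is positive, set
\[
 \psi=\log F,\qquad V=\nabla\psi,\qquad r=\frac fF-y,\qquad H=\frac12\|r\|^2 .
\]
The \emph{shape residual} $r\in y^\perp$ is unchanged when $f$ is rescaled. We also write
\[
 \rho=\frac1{1+2H}=\cos^2\angle(f,y),\qquad u=\frac F\rho .
\]
The best multiple of $f$ is $f/u$, and $\rho$ is the fraction of the (uncentered) label variance that it explains. Indeed,
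\[
 \ell=\frac{F^2}2(1+2H)-F+\frac12=\frac{1-\rho}2+\frac\rho2(u-1)^2 .
\]
Differentiation gives an exact decomposition of the gradient step:
\begin{equation}\label{eq:step}
 \Delta:=\theta^+-\theta=-zV-s\nabla H,
 \qquad z=a\rho\,u(u-1),\qquad s=aF^2 .
\end{equation}
The coefficient $s$ is always positive. The coefficient $z$ changes sign with $u-1$.

\subsection{Regular Points}

Gradients are taken with respect to an inner product on the finite-dimensional parameter space $E$, with norm $\|\cdot\|$. Distances are measured in a second norm $|\cdot|$, which in applications is the maximum over layers. Fix $K\ge1$, and assume $\dim\mathcal Y\le K$ and $\|v\|^2\le KL|v|^2$. Let $r_i$ be the coordinates of $r$ in an orthonormal basis of $y^\perp$.

We call a point \emph{$K$-regular} if the following hold on the $|\cdot|$-ball of radius $1/K$ around it:
\begin{enumerate}
\item $f$ is analytic, $F>0$, and $\|V\|^2\ge L/K$;
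\item the maps $V$, $r$, $\nabla r_i$ and their first three derivatives are bounded by $K$, when $E$ carries the norm $|\cdot|$.
\end{enumerate}
It is \emph{nondegenerate} if, in addition, the tangent kernel $G=(\ip{\nabla r_i}{\nabla r_j})$ satisfies $G\succeq I/K$ at the point.

Regularity says that the layers act multiplicatively on the scale of the output. Changing every layer by $\eta$ can multiply the scale by $e^{O(L\eta)}$, but changes the shape by only $O(\eta)$. This is a property of the network and does not involve the learning rate.

\subsection{The Fast Map}

To first order, \eqref{eq:step} changes $\log u$ by $-z\|V\|^2$. Hence
\[
 u^+\approx h_\kappa(u),\qquad \kappa=\frac a2\,\rho\,\|V\|^2 .
\]
At a regular point with $u=1$, the sharpness is $\rho\|V\|^2+O(\sqrt L)$; see Appendix~\ref{app:step}. Thus $\kappa$ is the sharpness at the best output scale, in units of $2/a$. We measure the learning rate by
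\[
 c=\frac a2\|V(\theta_0)\|^2 .
\]
Since $\|V\|^2$ will be nearly constant during learning, $c=1$ is the edge of stability of the fitted network.

\subsection{History and Related Work}

For the balanced scalar chain, $r=0$ and $\rho=1$, and the fast map is the limit derived in \cite{hofmann}. Arora, Cohen, and Hazan \cite{ach} observed that depth amplifies motion along the current predictor in balanced linear networks. Eliminating a linear parameter from a least-squares problem is the variable projection method of Golub and Pereyra \cite{golub}.

\section{The Learning Flow}\label{sec:learn}

\subsection{A Law of Averages}

Beyond the edge, the two terms of \eqref{eq:step} are of the same order in each layer. A single step therefore need not resemble a descent step for $H$. One would expect the mean drift to depend on the invariant measure of $h_\kappa$, which varies wildly with $\kappa$.

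It does not, because the coefficients $z$ telescope:
\[
 \sum_{j<t}z_j\approx\frac{\log u_0-\log u_t}{\|V\|^2}.
\]
At fixed $c$ this is $O(1/L)$, whatever the orbit does. Only the second term of \eqref{eq:step} accumulates. We therefore define the \emph{learning flow} and its \emph{clock} by
\[
 \Gamma'(\tau)=-\nabla H(\Gamma(\tau)),\qquad \Gamma(0)=\theta_0,\qquad \tau_t=\sum_{j<t}s_j .
\]

\begin{theorem}[Learning through chaos]\label{thm:learn}
For every $K$ there is a constant $C$ with the following property. Suppose that $|\psi(\theta_0)|\le K$, that $\Gamma$ consists of $K$-regular points on $[0,T]$, and that $Ce^{CT}(1+c)^2e^c\le L$. Then $\tau_t$ exceeds $T$ after finitely many steps, and as long as $\tau_t\le T$,
\begin{equation}\label{eq:track}
 s_t+|\theta_t-\Gamma(\tau_t)|\le Ce^{CT}\,\frac{(1+c)e^c}{L}.
\end{equation}
If $c$ and $T$ are fixed and $L\to\infty$, then on this interval $u_t$ stays in a fixed compact subset of $(0,\infty)$, the clock satisfies $\tau_t\asymp t/L$, and
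\begin{equation}\label{eq:fast}
 u_{t+1}=h_{\kappa_t}(u_t)+O(1/L),\qquad \kappa_t=c\,\rho(\Gamma(\tau_t))+O(1/L).
\end{equation}
\end{theorem}

The proofs for this section are given in Appendix~\ref{app:learn}. For fixed $T$, the error in \eqref{eq:track} tends to zero uniformly over
\[
 0<c\le(1-\varepsilon)\log L .
\]
This range includes the limit $c\to0$, which is gradient flow on $\ell$. It also includes, for large $L$, every periodic window and every chaotic parameter of the Ricker family. All these learning rates trace the same curve. The rescaled loss $(1-\rho)/2$ decreases along it, even when the actual loss has order-one spikes.

\subsection{Progressive Sharpening}

Since $\rho$ increases along $\Gamma$, equation \eqref{eq:fast} is a law of progressive sharpening: the sharpness at the best output scale is proportional to the explained variance. It reaches the edge when $\rho=1/c$, and it does not stop there. Self-stabilization pushes against the gradient of the sharpness. Here that gradient is, to leading order, parallel to the direction of learning, so the push can only slow the clock. As the fit improves, $\kappa_t$ sweeps through the bifurcation diagram of \eqref{eq:ricker}.

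\subsection{The Width of the Window}

The maximum of $h_\kappa$ is of order $e^{\kappa/2}$. At $\kappa\approx\log L$ it reaches the escape scale $\sqrt{L/\kappa}$ of the scalar chain \cite{hofmann}. The same obstruction is present in every regular network.

\begin{proposition}[The logarithm is sharp]\label{prop:sharp}
Let $\theta_0$ be $K$-regular, with $u_0=1/2$ and $\log L\le c\rho(\theta_0)\le\sqrt L$. Then, for large $L$,
\[
 |\theta_2-\theta_1|\ge(\log L)/C(K).
\]
\end{proposition}

As $\rho(\theta_0)$ may be arbitrarily close to one, the factor $1-\varepsilon$ in the window cannot be replaced by $1+\varepsilon$.

\subsection{The Clock}

Very large values of $c$ are not useful, because the output can collapse and recover slowly. Moderate post-edge values do give a gain.

\begin{proposition}[A post-edge rate beats the stable rates]\label{prop:speed}
In Theorem~\ref{thm:learn}, fix $K$ and $T>0$, and let $N(c)$ be the number of steps needed to pass $T$. For each $c\le1$ and all large $L$,
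\[
 N(c)\ge1.15\,N(4/3).
\]
\end{proposition}

The value $4/3$ lies beyond the numerically computed end of the period-doubling cascade.

\subsection{History and Related Work}

Telescoping a logarithm to obtain time averages goes back to Volterra \cite{volterra}. It was used for Ricker-type systems by Hofbauer, Hutson, and Jansen \cite{hhj}, and for chaotic multiplicative weights by Chotibut et al.\ \cite{chotibut}. What we add is that, for the square loss at large depth, the quantity that telescopes is exactly the force by which the oscillation would deflect the features.

Two-timescale training with a fast variable that converges is analyzed by Marion and Berthier \cite{marionberthier}. Central flows \cite{central} average a small oscillation at the edge; see Berthier \cite{berthier} for a perturbative derivation and Triggiano \cite{triggiano} for averaging theorems. Theorem~\ref{thm:learn} concerns a different regime, in which the fast variable has large amplitude and the sharpness leaves the edge. Kong and Tao \cite{kongtao} study chaos caused by a small-scale component of the loss, where it acts as noise.

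\section{The Selection Flow}\label{sec:select}

\subsection{The Second-Order Drift}

Suppose that $\Gamma$ consists of nondegenerate regular points for all time. Then $r'=-Gr$, so $\Gamma$ converges to a point $\Gamma(\infty)$ with $r=0$. Learning is complete, but the output scale may continue to oscillate.

A step $-zV$ differs from the exact flow of $V$ by $-\frac14z^2\nabla\|V\|^2$. These errors do not telescope. Let $P$ be the orthogonal projection onto $\ker Df$, and define the \emph{selection flow} by
\[
 \Lambda'(\sigma)=-\tfrac14P\nabla\|V\|^2,\qquad \Lambda(0)=\Gamma(\infty).
\]
It preserves the training outputs and decreases $\|V\|^2$.

\begin{theorem}[A universal selection path]\label{thm:select}
For all $K,S,\varepsilon>0$ there are $\beta>0$ and $L_0$ with the following property. Suppose that $|\psi(\theta_0)|\le K$, and that $\Gamma$ on $[0,\infty)$ and $\Lambda$ on $[0,S]$ consist of nondegenerate $K$-regular points. Let $L\ge L_0$ and $1\le c\le(1-\varepsilon)\log L$. Then there is a time $t_1$ such that, with $\sigma_t=\sum_{t_1\le j<t}z_j^2$,
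\begin{align*}
 |\theta_t-\Gamma(\tau_t)|&\le L^{-\beta}&&\text{for }t\le t_1,\\
 |\theta_t-\Lambda(\sigma_t)|&\le L^{-\beta}&&\text{for }t\ge t_1\text{ with }\sigma_t\le S .
\end{align*}
\end{theorem}

The hypotheses on the trajectory concern two differential equations in which $a$ does not appear. The conclusion holds however many steps the motion takes. At fixed $c$ we have $z_t=O(1/L)$, so selection needs at least of order $L^2$ steps.

\subsection{The Learning Rate Selects the Endpoint}

Along the selection path, the relative sharpness
\[
 c(\sigma)=\frac a2\|V(\Lambda(\sigma))\|^2
\]
decreases from $c(0)\approx c$. The network now moves backward through the bifurcation diagram.

\begin{theorem}[Stopping at the edge]\label{thm:stop}
In the setting of Theorem~\ref{thm:select}, with $L_0$ enlarged if necessary, the following hold for $\theta_0$ outside a Lebesgue null set.
\begin{enumerate}
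\item If $c(S)\ge1+\varepsilon$, then $\sigma_t$ exceeds $S$ in finite time. Gradient descent traverses the whole arc $\Lambda([0,S])$.
\item If $c(S)\le1-\varepsilon$, then $\sigma_t\le S$ for all $t$, and $\theta_t$ converges to a global minimizer whose sharpness lies between $(1-\varepsilon)\,2/a$ and $2/a$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:select}. The minimizers selected in the second case by different learning rates thus lie asymptotically on one curve, indexed by their sharpness.

\subsection{History and Related Work}

The second-order term is the implicit gradient regularization of Barrett and Dherin \cite{barrett}, applied to $\psi$. Sharpness-reducing flows on a manifold of minimizers were derived for normalized gradient descent by Arora, Li, and Panigrahi \cite{alp}, and for scale-invariant losses with weight decay by Lyu, Li, and Arora \cite{lla}. We borrow from this literature the device of tracking a projection of the iterate. Gan \cite{gan} and MacDonald and Vidal \cite{macdonald} treat plain gradient descent at, or slightly beyond, the threshold.

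Backward motion along a bifurcation diagram was studied by Song and Yun \cite{songyun} and by Kreisler et al.\ \cite{kreisler}. Moon \cite{moon} proves balancing in rank-one factorization up to twice the edge. Theorem~\ref{thm:select} identifies the path for general data and at unbounded multiples of the edge.

\part{Networks}

\section{Residual Networks}\label{sec:resnet}

\subsection{Nonlinear Blocks with Trainable Gains}

Fix $n$ nonzero inputs in $\R^d$, labels in $\R^d$, and a hidden width. Let $\varsigma$ be an analytic activation with bounded derivative, such as $\tanh$ or GELU. An input $v_0$ is propagated by
\[
 v_l=x_l\Bigl(v_{l-1}+\frac1L\mathcal B(v_{l-1};\phi_l)\Bigr),\qquad
 \mathcal B(v;A,B)=\|v\|\,B\,\varsigma\Bigl(\frac{Av}{\|v\|}\Bigr),
\]
and $f$ collects the $n$ final states. Both the gains $x_l$ and the blocks $\phi_l=(A_l,B_l)$ are trained. We use
\[
 \|\theta\|^2=\sum_lx_l^2+\frac1L\sum_l\|\phi_l\|^2,\qquad |\theta|=\max_l\max\{|x_l|,\|\phi_l\|\}.
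\]
Thus the blocks have learning rate $La$, which compensates for the factor $1/L$ and lets every block learn at a rate independent of depth. The blocks are positively homogeneous in $v$, so
\begin{equation}\label{eq:product}
 f=x_1\cdots x_L\;g(\phi),
\end{equation}
where $g$ is the network with unit gains. We consider initializations with
\begin{equation}\label{eq:init}
 \frac1M\le x_l\le M,\qquad \Bigl|\sum_l\log x_l\Bigr|\le M,\qquad \|\phi_l\|\le M,\qquad \cos\angle(f,y)\ge\frac1M .
\end{equation}

\begin{theorem}[Residual networks learn through chaos]\label{thm:resnet}
For all $M,T$ there is a $K$ such that, for large $L$, every initialization \eqref{eq:init} has $|\psi(\theta_0)|\le K$ and a learning flow that is $K$-regular on $[0,T]$. Hence, for all $c\le(1-\varepsilon)\log L$, gradient descent traverses $\Gamma([0,T])$ with error $O(L^{-\varepsilon}\log L)$ in every layer.
\end{theorem}

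The proofs for this section are given in Appendix~\ref{app:resnet}. No linearization in the weights is involved, and the blocks may move by order one. One may also replace $g$ in \eqref{eq:product} by any fixed analytic model. Regularity is then immediate when the gains lie in $[1/M,M]$ and $\phi$ lies in a compact set on which $\ip gy>0$.

\subsection{The Implicit Regularizer}

Let $\Theta=Dg\,Dg^*$ be the tangent kernel of $g$, and let $P_0$ project block perturbations orthogonally onto $\ker Dr$.

\begin{proposition}[What the oscillation minimizes]\label{prop:reg}
Suppose that \eqref{eq:init} holds with unit gains, and that the hypotheses of Theorem~\ref{thm:select} hold. Then along the selection flow
\[
 \phi'=-\tfrac14P_0\nabla\mathcal R+O(1/L),\qquad
 \mathcal R(\phi)=\frac{\ip y{\Theta y}}{\ip gy^2}+\log\ip gy^2 .
\]
\end{proposition}

A two-cycle and a chaotic orbit therefore descend the same regularizer.

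\subsection{Stochastic Gradients}

At each step, draw a uniform minibatch $\mathcal I$ of fixed size $b\ge1$, and labels $\tilde y$ that are bounded and have mean $y$. All draws are independent. The step uses the loss
\[
 \frac n{2b}\sum_{i\in\mathcal I}\|f^{(i)}-\tilde y^{(i)}\|^2 .
\]
The output scale now follows a random Ricker map, and the telescoping holds for each realization of the noise.

\begin{theorem}[The same curve at every batch size]\label{thm:sgd}
Fix $c,M,T>0$ and assume \eqref{eq:init}. There is a constant $C$ such that, for large $L$ and with probability at least $1-1/L$, the clock $\tau_t=a\sum_{j<t}F_j^2$ exceeds $T$ within $CL$ steps, and until then
\[
 |\theta_t-\Gamma(\tau_t)|\le C\sqrt{(\log L)/L}.
\]
\end{theorem}

\subsection{History and Related Work}

Learned weights on the residual stream are used in practice \cite{laurel}, usually with some control on their size. Hofmann \cite{hofmann} treats activation through a single neuron, and label noise through a small-noise analysis of the two-factor model. Theorem~\ref{thm:sgd} allows noise of order one and any fixed multiple of the edge.

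\section{Wide Linear Networks}\label{sec:linear}

\subsection{Oscillations Can Unbalance a Network}

Explicit gains are not needed for regularity. Let $X\in\R^{n\times d}$ be any data matrix, and consider
\[
 f=X(W_L\cdots W_1)^\top,
\]
where $W_L$ is a row vector and the hidden widths are arbitrary. We use the ordinary Euclidean gradient and $|\theta|=\max_l\|W_l\|_F$. Projecting the labels changes the loss by a constant, so we take $\mathcal Y=\operatorname{range}X$ and a unit vector $y\in\mathcal Y$. Let $w_*=X^+y$ be the minimum-norm least-squares solution, and let $\alpha<\pi/2$ be the angle between $w_*$ and $X^\top y$.

A small initialization grows into a nearly balanced rank-one chain. Such chains are regular, and both flows can be followed on them.

\begin{theorem}[Balanced first, unbalanced later]\label{thm:linear}
Fix $X$, $y$, $c>1$ and $\varepsilon>0$. Let $L$ be large and $a=2c/L$. For almost every $\theta_0$ with $\|\theta_0\|^2\le1/(4L)$ and $\ell(\theta_0)<\ell(0)$, there are times $t_1<t_2$ such that:
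\begin{enumerate}
\item for $t_1\le t\le t_2$, the predictor $(W_L\cdots W_1)^\top$ makes an angle at most $\varepsilon$ with $w_*$;
\item for every $l\ge2$, the ratio $\|W_1\|_F/\|W_l\|_F$ is within $\varepsilon$ of $1$ at time $t_1$, and within $\varepsilon$ of $1/\cos\alpha$ at time $t_2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:linear}. The condition on the loss holds with probability tending to $1/2$ for a Gaussian initialization of vanishing scale. For whitened data $\alpha=0$, and balance is preserved. Whenever $w_*$ is not an eigenvector of $X^\top X$, the oscillations destroy it.

\subsection{History and Related Work}

The passage from approximate balance to rank-one layers follows the ideas of Ji and Telgarsky \cite{ji} and Marion and Chizat \cite{marionchizat}. Hofmann \cite{hofmann} remarks that anisotropic data can leave the attractor imbalanced. Fang, Calhoun, and Bi \cite{fang} prove that balanced minimizers need not be flattest, and that large steps then almost never converge to them. Theorem~\ref{thm:linear} describes the motion away from balance, at any fixed multiple of the edge.

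\section{Conclusion}

In the depth limit, a regular network separates into one map and two flows. The map carries the finite-step phenomena, from two-cycles to chaos. The flows carry what is learned and what is selected. Within a window of width $\log L$, the learning rate determines the attractor of the map, the speed along the flows, and the stopping point. It does not change the path.

The scope of this conclusion is definite. The decomposition \eqref{eq:step} uses the square loss. Regularity requires smooth layers and a single stiff direction, and so excludes networks in which several spectral modes oscillate together. For nonlinear networks, the selection theorems assume that the two flows stay regular and nondegenerate. We give no upper bound on the duration of selection, and we do not determine which orbit of the Ricker map a given run follows. The theorems hold for all of them.

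\part{Appendix}
\appendix

Constants $C$ and $O(\cdot)$ depend only on $K$, unless further dependence is announced, and may change from line to line. Quantities without an argument are evaluated at the current iterate. We write
\[
 \gamma=\|V\|^2/L,\qquad \xi=\psi/L,\qquad U=V/\gamma,\qquad\text{so that}\quad D\xi[U]=1 .
\]
Since $|\ip vw|\le KL|v||w|$, the maps $\gamma^{\pm1}$, $U$ and $D\xi$ are bounded, with three derivatives, on the ball around a regular point. There we also have $\rho\ge1/C$ and
\begin{equation}\label{eq:H}
 |\nabla H|\le C\|r\|,\qquad |\ip{\nabla H}v|=|DH[v]|\le C\|r\|\,|v| .
\end{equation}

\section{Derivations for Sections~\ref{sec:factor} and~\ref{sec:learn}: The Learning Flow}\label{app:learn}

\subsection{One Step}\label{app:step}

Differentiating $\nabla\ell=\rho u(u-1)V+F^2\nabla H$ gives
\begin{equation}\label{eq:hess}
 \nabla^2\ell=\rho u(2u-1)VV^*+2F^2(V\nabla H^*+\nabla H\,V^*)+\rho u(u-1)DV+F^2\nabla^2H .
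\end{equation}
The Euclidean norm of a self-adjoint operator is at most its $|\cdot|$-operator norm. Also $\|\nabla H\|\le C$ by \eqref{eq:H}. At $u=1$, the last three terms are therefore $O(\sqrt L)$.

Suppose a step stays in the ball around a regular point. Inserting \eqref{eq:step} into $\psi^+-\psi=\int_0^1\ip{V(\theta+\lambda\Delta)}\Delta\,d\lambda$ and using \eqref{eq:H}, we obtain
\begin{equation}\label{eq:psi}
 \psi^+-\psi=-z\|V\|^2\bigl(1+O(|\Delta|)\bigr)+O(s\|r\|).
\end{equation}
The change in $\log\rho$ is $O(|\Delta|)=O(|z|+s\|r\|)$, and $z\|V\|^2=2\kappa u(u-1)$. Hence
\begin{equation}\label{eq:logu}
 \log u^+-\log u=2\kappa u(1-u)\bigl(1+O(|\Delta|+1/L)\bigr)+O(s\|r\|).
\end{equation}

\begin{lemma}[Confinement of the scale]\label{lem:gain}
Let $a\le2Kc/L$ and $\delta\ge(1+c)e^c/L$, with $(1+c)\delta$ sufficiently small in terms of $K$. Suppose that $|\psi(\theta_0)|\le K$, and that for $j\le t$,
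\begin{equation}\label{eq:boot}
 \theta_j\text{ is within }1/(2K)\text{ of a regular point},\qquad \kappa_j\le c+1 .
\end{equation}
Then for $j\le t+1$,
\[
 -C(1+c)e^c\le\log u_j\le\frac c2+C,\qquad |z_j|+s_j+|\xi_j|\le C\delta,\qquad z_j^2\le C\delta s_j .
\]
In these steps, $u^+>u$ if $u\le3/4$, and $u^+\ge ue^{\kappa u}$ if $u\le1/4$.
\end{lemma}

\begin{proof}
Let $\bar u=\max\{u_0,3e^{(c+1)/2}\}\le Ce^{c/2}$, and assume inductively that $u\le\bar u$. Then $|z|,s\le a\bar u^2\le C\delta$, and $z^2=a(u-1)^2s\le C\delta s$. In particular the step stays in the ball. Since $s\le2K\kappa u^2/L$, equation \eqref{eq:logu} becomes
\[
 \log u^+-\log u=2\kappa u\bigl[(1-u)(1+O(\delta))+O(u/L)\bigr].
\]
This gives the last two assertions, and shows that $u^+<u$ if $u\ge2$. If $u\le2$, the right side is at most $\kappa/2+O(\kappa\delta)$, so $u^+\le3e^{(c+1)/2}$. Thus $u^+\le\bar u$.

The scale can decrease only from a value above $3/4$, and then $\log u$ falls by at most $C(1+c)\bar u^2$. This gives the lower bound. The bound on $\xi=(\log u+\log\rho)/L$ follows.
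\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

For later use we allow an \emph{offset} $d_0=|\theta_0-\Gamma(0)|$. We set
\[
 c=\frac a2\|V(\Gamma(0))\|^2,\qquad \delta=\frac{(1+c)e^c}L+d_0,
\]
and prove \eqref{eq:track} with right side $Ce^{CT}\delta$, provided $Ce^{CT}(1+c)\delta\le1$ for a large $C$.

Condition \eqref{eq:boot} holds at $j=0$. Assume it holds for $j\le t$, and that $\tau_{t+1}\le T$. By \eqref{eq:psi} and Lemma~\ref{lem:gain},
\begin{equation}\label{eq:xi}
 \xi^+-\xi=-\gamma z+O\bigl(\delta(|z|+s)\bigr).
\end{equation}

\emph{Total oscillation.} The positive part of $z$ satisfies $z_+\le a\rho u^2\le Cs$. Write $\gamma|z|=2\gamma z_+-\gamma z$ and sum \eqref{eq:xi}. After absorbing the term $O(\delta)\sum|z_j|$, we find
\begin{equation}\label{eq:tv}
 \sum_{j\le t}|z_j|\le C(\tau_{t+1}+\delta).
\end{equation}

\emph{Removing the oscillation.} Set $\tilde\theta=\theta-\xi U$, which is within $C\delta$ of $\theta$. By \eqref{eq:step} and \eqref{eq:xi},
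\begin{equation}\label{eq:corr}
 \tilde\theta^+-\tilde\theta=\Delta-(\xi^+-\xi)U-\xi^+(U^+-U)=-s\nabla H+O\bigl(\delta(|z|+s)\bigr).
\end{equation}
On the other hand, $\Gamma(\tau+s)-\Gamma(\tau)=-s\nabla H(\Gamma(\tau))+O(s^2)$. The error $\mathsf d_j=|\tilde\theta_j-\Gamma(\tau_j)|$, which is small by the induction, therefore satisfies
\[
 \mathsf d_{j+1}\le(1+Cs_j)\mathsf d_j+C\delta(|z_j|+s_j),\qquad \mathsf d_0\le C\delta .
\]
Gronwall's inequality and \eqref{eq:tv} give $|\theta_{t+1}-\Gamma(\tau_{t+1})|\le Ce^{CT}\delta$.

\emph{Closing the induction.} Since $DV$ is self-adjoint, along $\Gamma$ we have
\begin{equation}\label{eq:Vconst}
 \frac d{d\tau}\|V\|^2=-2\ip{\nabla H}{DV[V]}=O(\|r\|).
\end{equation}
As $\gamma$ is Lipschitz, it follows that $\frac a2\|V(\theta_{t+1})\|^2=c+O(ce^{CT}\delta)$. Hence \eqref{eq:boot} holds at time $t+1$.

By Lemma~\ref{lem:gain}, $s_t=a\rho_t^2u_t^2$ is bounded below independently of $t$, so the clock passes $T$. For fixed $c$, the lemma confines $u_t$ to a fixed compact set. Then $s_t\asymp1/L$ and $|\Delta|=O(1/L)$. With $d_0=0$, equation \eqref{eq:fast} follows from \eqref{eq:logu} and the preceding estimate of $\|V\|^2$. \qed

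\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $a\asymp\kappa_0/L$, so the first step has size $O(\kappa_0/L)$. By \eqref{eq:logu},
\[
 \log u_1=\kappa_0/2+O(1+\kappa_0^2/L),
\]
so $u_1^2\ge L/C$. Hence $z_1\ge\kappa_0/C$ and $s_1\le Cz_1$. For the second step, \eqref{eq:H} gives
\[
 CL|\Delta|\ge|\ip\Delta V|\ge z_1\|V\|^2-Cs_1\ge z_1L/C. \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:speed}}

Constants now also depend on $c$ and $T$, and sums run over the $N=O(L)$ steps. By \eqref{eq:logu},
\[
 u(1-u)=\frac{\log u^+-\log u}{2\kappa}+O(1/L).
\]
The factor $1/\kappa$ changes by $O(1/L)$ per step, so summation by parts gives $\sum u=\sum u^2+O(1)$. Moreover,
\[
 a\sum u^2=\sum\frac s{\rho^2}=J+O(1/L),\qquad J=\int_0^T\rho(\Gamma(\tau))^{-2}\,d\tau\ge T .
\]
From $\sum(1-u)^2\ge0$ we get $N\ge J/a-O(1)$.

For $0<\kappa\le4/3$, the map $h_\kappa$ sends $I=[0.55,1.24]$ into its interior. Indeed, $h_\kappa(u)$ lies between $u$ and $h_{4/3}(u)$ and differs from $u$ unless $u=1$, while $\max h_{4/3}=\frac34e^{1/2}<1.237$ and $h_{4/3}(1.24)>0.56$. Outside $I$, orbits move toward $I$ at a definite rate and cannot jump over it from below. At $c=4/3$, therefore, $u_t\in I$ after $O(1)$ steps. Summing $(u-0.55)(1.24-u)\ge0$ gives $0.682\,N\le0.79\,J/a+O(1)$. The claim follows because $a$ is proportional to $c$ and $\frac43\cdot\frac{0.682}{0.79}>1.15$. \qed

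\section{Derivations for Section~\ref{sec:select}: The Selection Flow}\label{app:select}

Constants now also depend on $S$ and $\varepsilon$. We may assume $\varepsilon\le1/3$, and we allow an offset $d_0\le L^{-1/3}$. Then $\delta\le L^{-\varepsilon/2}$ for large $L$.

\subsection{Proof of Theorem~\ref{thm:select}}

\emph{End of the learning phase.} Apply Theorem~\ref{thm:learn} with $T$ chosen so that $e^{CT}=L^{\varepsilon/4}$. Let $t_1$ be the last time with $\tau_{t_1}\le T$. Since $\|r(\Gamma(\tau))\|\le Ce^{-\tau/K}$, there is a $\beta>0$ for which the first assertion holds and
\[
 |\theta_{t_1}-\Lambda(0)|+\delta\le L^{-2\beta}.
\]

Assume inductively that $\sigma_j\le S$ and $|\theta_j-\Lambda(\sigma_j)|\le L^{-\beta}$ for $t_1\le j\le t$. All sums below run over this range. By \eqref{eq:Vconst}, $c(0)=c+O(c/L)$, and $c(\sigma)$ is nonincreasing. Hence \eqref{eq:boot} holds and Lemma~\ref{lem:gain} applies. In particular $\sum z^2\le S+1$.

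\emph{Projection along $V$.} Let $\Xi(\theta)$ be the result of following the vector field $U$ from $\theta$ for time $-\xi(\theta)$. Where $|\xi|$ is small, the variational equations bound the first three derivatives of $\Xi$ by $C$. They also give
\[
 \Xi(\theta)=\theta+O(|\xi|),\qquad D\Xi=Q+O(|\xi|),
\]
where $Q=I-U\otimes D\xi$ is the orthogonal projection onto $V^\perp$. As $\Xi$ is constant on flow lines, $D\Xi[V]=0$. Differentiating this identity gives $D^2\Xi[V,V]=-D\Xi[DV[V]]$. Put
\[
 p=\Xi(\theta),\qquad \hat r=r(p),\qquad R=\|\hat r\|+|\xi|,\qquad \mathcal E=sR^2+\delta z^2 .
\]
Then $r=\hat r+O(|\xi|)$, $|\nabla H|\le CR$, and $R\le CL^{-\beta}$. By Lemma~\ref{lem:gain},
\begin{equation}\label{eq:young}
 |z|sR\le sR^2+sz^2\le C\mathcal E,\qquad Rz^2\le sR^2+z^4/s\le C\mathcal E .
\end{equation}
Expand $\Xi$ to second order along \eqref{eq:step}, and replace $D\Xi$ by $Q$. The errors are of order $|\xi|(sR+z^2)+|z|sR+s^2R^2+|z|^3$. Hence
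\begin{equation}\label{eq:p}
 p^+-p=-Q\bigl(s\nabla H+\tfrac12z^2DV[V]\bigr)+O(\mathcal E).
\end{equation}
In particular, $|p^+-p|\le C(sR+z^2)$.

\emph{Projection along the residual.} Since $\ip{\nabla r_i}V=O(1)$, the matrix $\tilde G=Dr\,Q\,Dr^*$ equals $G+O(1/L)$. Thus $\tilde G\succeq I/(2K)$ in a fixed neighborhood of $\Lambda$. Define
\[
 A=Q\,Dr^*\tilde G^{-1},\qquad m=p-A(p)\,r(p).
\]
Then $A$ is bounded with two derivatives, $P=(I-A\,Dr)Q$, and $|m-\theta|\le CR$. The derivative of $p\mapsto m$ is $(I-A\,Dr)(\theta)+O(R)$. Since $P\nabla H=0$, equations \eqref{eq:young} and \eqref{eq:p} give
\begin{equation}\label{eq:m}
 m^+-m=z^2Y(\theta)+O(\mathcal E),\qquad Y=-\tfrac12P\,DV[V].
\end{equation}
This is the vector field of the selection flow, and it is $C$-Lipschitz near $\Lambda$. It remains to bound $\sum\mathcal E$ independently of the number of steps.

\emph{The residual is damped.} Apply $r$ to \eqref{eq:p} and use $\nabla H=Dr^*r$. This gives $\hat r^+=\hat r-s\tilde Gr+O(z^2+sR^2)$. As $R$ is small,
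\begin{equation}\label{eq:damp}
 \|\hat r^+\|\le\Bigl(1-\frac s{4K}\Bigr)\|\hat r\|+C(s|\xi|+z^2).
\end{equation}
The last term is at most $C\delta s$. Therefore $R_j\le CL^{-2\beta}$ for $j\le t+1$. Squaring \eqref{eq:damp} by convexity, and using $z^4/s\le C\delta z^2$, we obtain
\[
 \|\hat r^+\|^2\le\Bigl(1-\frac s{4K}\Bigr)\|\hat r\|^2+C(s\xi^2+\delta z^2).
\]
Hence $\sum sR^2\le CL^{-2\beta}+C\sum s\xi^2$. Since $L\xi=\log u+O(R^2)$, absorbing the second term gives
\begin{equation}\label{eq:sumR}
 \sum sR^2\le CL^{-2\beta}+CL^{-2}\sum s\log^2u .
\end{equation}

\emph{Excursions of the scale.} The assumption $c\ge1$ implies $aL\ge1/C$ and $\kappa\ge1/C$. If $u\ge1/4$, then
\[
 s\log^2u\le Cs(u-1)^2=Cz^2/a .
\]
These steps contribute $O(1/L)$ to \eqref{eq:sumR}.

For the other steps use the potential $\Upsilon=\min\{u,1/2\}^{1/2}$. If $u<1/4$, Lemma~\ref{lem:gain} gives $\Upsilon^+-\Upsilon\ge u^{3/2}/C$. Thus
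\[
 s\log^2u\le au^2\log^2u\le Ca(\Upsilon^+-\Upsilon).
\]
The potential can decrease only when $u>3/4$ and $u^+<1/2$. By \eqref{eq:logu}, such a step has $|z|\ge1/(CL)$. Since $\sum z^2\le S+1$, there are at most $CL^2$ of them. The total increase of $\Upsilon$ is therefore at most $CL^2$, and the steps with $u<1/4$ contribute $O(a)=O(\delta)$ to \eqref{eq:sumR}. We conclude that
\begin{equation}\label{eq:sumE}
 \sum\mathcal E\le CL^{-2\beta}.
\end{equation}

\emph{Closing the induction.} Suppose $\sigma_{t+1}\le S$. By \eqref{eq:m} and \eqref{eq:young},
\[
 |m_{j+1}-\Lambda(\sigma_{j+1})|\le(1+Cz_j^2)\,|m_j-\Lambda(\sigma_j)|+C\mathcal E_j .
\]
Gronwall's inequality, \eqref{eq:sumE}, and the bound on $R_{t+1}$ give
\[
 |\theta_{t+1}-\Lambda(\sigma_{t+1})|\le CL^{-2\beta}\le L^{-\beta}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:stop}}

\emph{A bounded clock implies convergence.} Suppose $\sigma_t\le S$ for all $t$. For fixed $L$, the coefficients $s_t$ are bounded below, so \eqref{eq:sumE} gives $R_t\to0$. By \eqref{eq:m}, the increments of $m_t$ are summable. Hence $\theta_t$ converges to a point with $\xi=0$ and $r=0$, that is, with $f=y$. The Hessian there is $VV^*+Dr^*Dr$, so its top eigenvalue $\lambda$ satisfies
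\begin{equation}\label{eq:limit}
 \frac{a\lambda}2=c(\sigma_\infty)+O(cL^{-\beta}).
\end{equation}

\emph{Unstable limits are exceptional.} This argument is standard; compare \cite{ahn,fang}. Let $\mathcal O$ be the union of those open balls of radius $1/K$, centered at regular points, on which $\det(I-a\nabla^2\ell)$ is not identically zero. By analyticity, the gradient map is a local diffeomorphism almost everywhere in $\mathcal O$. Preimages in $\mathcal O$ of null sets are therefore null.

Our iterates and their limit lie in $\mathcal O$. Indeed, following $-U$ for a short fixed time leads to a point of the same ball with $\psi\le-L/C$. At that point $a\|\nabla^2\ell\|<1$ by \eqref{eq:hess}.

At a fixed point with $a\lambda>2$, split $E=E_+\oplus E_0$ according to whether the eigenvalues of $I-a\nabla^2\ell$ have modulus greater than one. Within a small closed ball, if the difference $v$ of two orbits satisfies $\|v_+\|>\|v_0\|$, this inequality persists and $\|v_+\|$ grows geometrically. The closed set of points that never leave the ball thus meets each translate of $E_+$ at most once, and is null. Countably many such balls cover these fixed points with their interiors. Taking preimages, we see that outside a null set of initializations the limit has $a\lambda\le2$.

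If $c(S)\ge1+\varepsilon$, a bounded clock would now contradict \eqref{eq:limit}. This proves the first assertion.

\emph{The Ricker map below the edge.} A positive two-cycle of $h_\kappa$ with ratio $u_+/u_-=e^\omega>1$ satisfies
\[
 \omega=2\kappa u_-(1-u_-)=2\kappa u_+(u_+-1).
\]
Solving gives $u_-=(1+e^\omega)/(1+e^{2\omega})$ and $\kappa=\omega\cosh^2\omega/\sinh\omega>1$. Coppel's theorem \cite{coppel} states that if a continuous self-map of a compact interval has no two-cycle, then every orbit converges to a fixed point. Since $h_\kappa(u)>u$ on $(0,1)$, all positive orbits converge to $1$ when $0<\kappa<1$.

\emph{Stopping.} Suppose $c(S)\le1-\varepsilon$. Then $a\le2K/L$ and $c\le C$. Thus $u_t$ stays in a fixed compact set, $|\Delta|=O(1/L)$, and $c(\sigma)$ is $C$-Lipschitz. Let $t_2\ge t_1$ be the first time, if there is one, with $c(\sigma_{t_2})\le1-\varepsilon/2$. The clock moves in increments $O(L^{-2})$, so it cannot pass $S$ before $t_2$. At that time $c(\sigma_{t_2})=1-\varepsilon/2+o(1)$ and $S-\sigma_{t_2}\ge1/C$.

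From then on, while $\sigma_t\le S$, we have $1/C\le\kappa_t\le1-\varepsilon/3$. By \eqref{eq:logu}, there is a fixed neighborhood of $u=1$ in which
\[
 |\log u^+|\le q|\log u|+CsR,\qquad q<1 .
\]
This neighborhood is trapping for large $L$. By the preceding paragraph and compactness, the orbits of $h_\kappa$ reach its middle half within a bounded number of steps. Over a bounded number of steps, $u_t$ follows such an orbit up to $o(1)$, so it enters the neighborhood too. With \eqref{eq:sumE} this gives $\sum_{t\ge t_2}\log^2u_t\le C$, and hence $\sum_{t\ge t_2}z_t^2\le C/L^2$.

Whether or not $t_2$ exists, the clock never passes $S$, and $c(\sigma_\infty)\ge1-\varepsilon/2-o(1)$. The second assertion follows from \eqref{eq:limit}. \qed

\section{Derivations for Section~\ref{sec:resnet}: Residual Networks}\label{app:resnet}

Constants in this appendix may depend on all fixed quantities, but not on $L$.

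\subsection{Proof of Theorem~\ref{thm:resnet}}

\emph{The flow is bounded.} By \eqref{eq:product}, $H$ does not depend on the gains, so the learning flow leaves them fixed. The identity $\|\Gamma'\|^2=-H'$ gives $\frac1L\sum_l\|\phi_l\|^2\le C$ on $[0,T]$, for as long as the flow exists. The blocks satisfy
\[
 \frac{\|\mathcal B\|}{\|v\|}+\|\partial_v\mathcal B\|\le C_0(1+\|\phi_l\|^2),\qquad
 \|\partial_\phi\mathcal B\|\le C_0(1+\|\phi_l\|)\|v\| .
\]
Suppose that $C_0(1+\|\phi_l\|^2)\le L/2$ for all $l$. Multiplying the layerwise bounds shows that the states of $g$ satisfy $1/C\le\|v_l\|\le C$, and that $J_l=\partial v_L/\partial v_l$ is bounded. Since $\rho$ increases, $\ip gy=\sqrt\rho\,\|g\|\ge1/C$.

In our inner product, the $l$-th block of the gradient of an output is given by
\begin{equation}\label{eq:adjoint}
 L\,\partial_{\phi_l}v_L=J_l\,\partial_\phi\mathcal B(v_{l-1};\phi_l).
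\end{equation}
Hence $\|\phi_l'\|\le C(1+\|\phi_l\|)$, and $\max_l\|\phi_l\|\le C$ on $[0,T]$. For large $L$ the supposition is therefore never violated, and the flow exists on $[0,T]$. The bounds on $\ip gy$ and \eqref{eq:init} also give $|\psi(\theta_0)|\le C$.

\emph{The flow is regular.} When $\max_l\|\phi_l\|$ is bounded, the states lie in a compact annulus, on which the derivatives of $\mathcal B$ of each order are bounded. Differentiate the forward recursion $k$ times, in directions of unit $|\cdot|$-norm. The result is a linear recursion with coefficient $I+O(1/L)$, whose source is $O(1/L)$ once the lower derivatives are bounded. By induction on $k\le4$, the derivatives of all states are bounded. The same argument applies to the backward recursion for $J_l$.

Thus $g$, and by \eqref{eq:adjoint} its gradients, are bounded with three derivatives. In particular $\ip gy\ge1/C$ on a ball of fixed radius. Regularity now follows from
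\[
 r=\frac g{\ip gy}-y,\qquad V=\bigl((1/x_l)_l,\ \nabla\log\ip gy\bigr),\qquad \|V\|^2\ge\sum_lx_l^{-2}. \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:reg}}

Let $\chi=\log\ip gy$, so that $\|V\|^2=\sum_lx_l^{-2}+\|\nabla\chi\|^2$. The gains remain equal by symmetry. With a multiplier $\mu$ for the constraint $\psi'=0$, the selection flow is
\[
 x'=\tfrac12(x^{-3}-\mu x^{-1}),\qquad \phi'=-\tfrac14P_0\bigl(\nabla\|\nabla\chi\|^2+2\mu\nabla\chi\bigr).
\]
Both flows have bounded $|\cdot|$-length, and $|\Lambda'|\le C$. The preceding bounds therefore give $\chi'=O(1)$. The constraint reads $Lx'/x=-\chi'$. Hence $x'=O(1/L)$, $x=1+O(1/L)$, and $\mu=1+O(1/L)$. Finally, $\mathcal R=\|\nabla\chi\|^2+2\chi$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

Stop the process when $\tau_t>T$, or $|\theta_t-\Gamma(\tau_t)|>1/(2K)$, or $t\ge C_1L$. The constant $C_1$ is chosen below. Up to an additive constant, the sampled loss is $\frac12F^2\mathsf A-F\mathsf B$, where
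\[
 \mathsf A=\frac nb\sum_{i\in\mathcal I}\|(y+r)^{(i)}\|^2,\qquad
 \mathsf B=\frac nb\sum_{i\in\mathcal I}\ip{(y+r)^{(i)}}{\tilde y^{(i)}} .
\]
These are bounded and have conditional means $1+2H$ and $1$. Also $\mathsf A\ge1/C$, because every state of $g$ is bounded below. The step is
\[
 \Delta=-zV-s\nabla H-a\zeta,\qquad z=aF(F\mathsf A-\mathsf B),\qquad
 \zeta=\tfrac12F^2\nabla\mathsf A-F\nabla\mathsf B-F^2\nabla H .
\]
Here $\zeta$ has conditional mean zero, and is a combination of the $\nabla r_i$ with coefficients $O(F+F^2)$. While $F$ is bounded, the computation of \eqref{eq:psi} gives
\[
 \psi^+-\psi=a\|V\|^2F\bigl(\mathsf B-F\mathsf A+O(1/L)\bigr),\qquad a\|V\|^2\asymp1 .
\]
Thus $F$ decreases above a fixed level, and grows by at most a fixed factor below it. By induction $F\le C$ for large $L$. Exponentiating,
\begin{equation}\label{eq:inv}
 \frac1{F^+}-\frac1F=-a\|V\|^2\mathsf B+O(F+1/L).
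\end{equation}
In particular $1/F_t\le C(1+t)$, so $|\xi|=O((\log L)/L)$. As in \eqref{eq:corr},
\[
 \tilde\theta^+-\tilde\theta=-s\nabla H-a\zeta+O\bigl((\log L)/L^2\bigr).
\]

Apply the Azuma--Hoeffding inequality to the stopped sums, with a union bound over $O(L)$ coordinates and $O(L)$ times. With probability at least $1-1/L$, all partial sums satisfy
\[
 \Bigl|\sum a\zeta\Bigr|=O\bigl(\sqrt{(\log L)/L}\bigr),\qquad
 \sum a\|V\|^2(\mathsf B-1)=O\bigl(\sqrt{L\log L}\bigr).
\]
On this event Gronwall's inequality gives the tracking bound, so the second stopping condition does not occur.

Suppose the process runs until $t=\lceil C_1L\rceil$. Summing \eqref{eq:inv} and using $1/F_t>0$ gives $\sum_{j<t}F_j\ge t/C$ for large $L$, with $C$ independent of $C_1$. By Cauchy--Schwarz, $\tau_t\ge at/C^2$. This exceeds $T$ when $C_1$ is large. \qed

\section{Derivations for Section~\ref{sec:linear}: Wide Linear Networks}\label{app:linear}

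We prove Theorem~\ref{thm:linear}. Constants are independent of $L$ and of the widths. Put
\[
 b_l=(W_L\cdots W_{l+1})^\top,\quad b_L=1,\qquad v_l=W_l\cdots W_1X^\top y,\quad v_0=X^\top y,
\]
so that $F=b_l^\top v_l$ for every $l$. A \emph{chain} is a point with
\[
 W_1=q_1w^\top,\qquad W_l=x_lq_lq_{l-1}^\top\quad(l\ge2),
\]
where the $q_l$ are unit vectors, $q_L=1$, and $w$ lies in the row space of $X$.

\subsection{Chains Are Regular}

Suppose $x_l\in[1/2,2]$, $\|w\|\le M$, and $\ip{Xw}y\ge1/M$. Consider the complex cones
\[
 \mathcal C_l=\{\lambda(q_l+v):\ \lambda\in\mathbb C\setminus\{0\},\ q_l^\top v=0,\ \|v\|\le1/2\}.
\]
A complex matrix $x_l(q_lq_{l-1}^\top+N)$ with $\|N\|\le1/5$ maps $\mathcal C_{l-1}$ into $\mathcal C_l$, and multiplies norms there by at least $x_l/2$. Its transpose maps $\mathcal C_l$ into $\mathcal C_{l-1}$. Two vectors $b,v$ of the same cone satisfy $|b^\top v|\ge\frac35\|b\|\|v\|$.

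On a complex $|\cdot|$-ball of fixed radius around the chain, we therefore have $b_l,v_l\in\mathcal C_l$ and $\|v_l\|\ge\|v_{l-1}\|/C$ for $l\ge1$. It follows that $F\ne0$, and that
\[
 V_l=\frac{b_lv_{l-1}^\top}{b_l^\top v_l},\qquad y+r=\frac{XW_1^\top b_1}{b_1^\top v_1}
\]
are bounded and holomorphic. Cauchy's estimates bound their derivatives on a smaller ball, independently of the dimension. They also bound $\nabla r_i$ and its derivatives, since $|\nabla r_i|$ is at most the operator norm of $Dr_i$. Finally, $\ip{V_l}{W_l}=1$ gives $\|V\|^2\ge L/C$. Thus the chain is regular.

For $v\in\mathcal Y$ orthogonal to $y$, the $w$-component of $\nabla\ip rv$ is $X^\top(v-\ip rv\,y)/\ip{Xw}y$. Its norm is at least $\|v\|/C$, because $X^\top$ is injective on $\mathcal Y$. Thus the chain is nondegenerate.

\subsection{Small Initializations Reach a Chain}

Let $\nu=|\theta|$, and fix a small $\eta>0$ depending on $c$ and $X$. While $\nu^L\le\eta$, and for large $L$, each layer moves by at most $Ca\eta\nu$ in one step. Along this step $\nu^L\le2\eta$, and $\|\nabla^2\ell\|\le CL\eta\le1/a$. By the descent lemma the loss decreases, and
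\[
 \sum\|\Delta\|^2\le2a\bigl(\ell(\theta_0)-\ell(\theta_t)\bigr)\le Ca\eta\le\frac1{4L}.
\]
The orbit eventually leaves the set $\nu^L\le\eta$. Otherwise it accumulates at a critical point with $\ell<\ell(0)$. At that point $b_1\ne0$, so $\nabla_{W_1}\ell=0$ forces $f=y$. This contradicts $\|f\|\le C\eta$.

Consider the exit time, at which $\eta<\nu^L\le2\eta$. In one step, $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ changes by $\Delta_{l+1}^\top\Delta_{l+1}-\Delta_l\Delta_l^\top$. In the trace norm, therefore,
\[
 \sum_l\|D_l\|_*\le2\|\theta_0\|^2+2\sum\|\Delta\|^2\le\frac1L .
\]
Set $q_l=b_l/\|b_l\|$ and $\varrho_l=\|W_l^\top q_l\|$, so that $W_l^\top q_l=\varrho_lq_{l-1}$. Then
\[
 \varrho_l^2\ge\|W_{l+1}q_l\|^2-\|D_l\|\ge\varrho_{l+1}^2-\|D_l\| .
\]
Taking traces of the $D_l$ gives $\varrho_L^2=\|W_L\|_F^2\ge\nu^2-1/L$. Hence $\nu^2-2/L\le\varrho_l^2\le\nu^2$, and
\[
 \|W_l-\varrho_lq_lq_{l-1}^\top\|_F^2\le\frac2L,\qquad \varrho_l=1+O(1/L),\qquad \|b_0\|=\prod_l\varrho_l\asymp1 .
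\]
The restriction of $W_1$ to $\ker X$ never changes. So $q_0$ is within $O(L^{-1/2})$ of a unit vector $w$ in the row space, and $\|f\|\asymp1$. The inequality $\ell<\ell(0)$ means $F>\|f\|^2/2$. Therefore $|\psi|\le C$ and $\ip{Xw}y\ge1/C$. The iterate is within $O(L^{-1/2})$ of the chain with this $w$ and unit gains, which we take as $\Gamma(0)$.

\subsection{The Two Flows}

The chains with given $q_l$ form the fixed subspace of a group of isometries preserving $f$: the orthogonal changes of hidden bases that fix the $q_l$, and the input transformations that fix the row space. The vectors $V$, $\nabla r_i$ and $\nabla\|V\|^2$ are tangent to this subspace. Both flows therefore reduce to those of $f=x_2\cdots x_L\,Xw$.

The learning flow preserves the gains and $\|w\|=1$, and it increases $\rho$. It thus consists of nondegenerate regular points, and $w$ converges to $w_*/\|w_*\|$.

Along the selection flow, $w=\omega w_*/\|w_*\|$, and the gains have a common value $x$ with $x^{L-1}\omega=1$. On this curve
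\[
 \|V\|^2=(L-1)\,\omega^{2/(L-1)}+\frac1{\omega^2\cos^2\alpha},
\]
and the metric is $(1+O(1/L))\,d\omega^2$. Hence
\[
 \omega'=\frac12\Bigl(\frac1{\omega^3\cos^2\alpha}-\frac1\omega\Bigr)+O(1/L),\qquad \omega(0)=1 .
\]
The solution stays in $[1/2,\,2/\cos\alpha]$, so this flow is also regular and nondegenerate. For a large fixed $S$ and large $L$, the value $\omega(S)$ is within $\varepsilon/2$ of $1/\cos\alpha$. Moreover $c(\sigma)=c+O(1/L)$ stays above one by a fixed margin.

Theorem~\ref{thm:select} and the first part of Theorem~\ref{thm:stop} now apply from the exit time, with offset $O(L^{-1/2})$. Let $t_1$ be the time that they provide, and let $t_2$ be the last time with $\sigma_t\le S$. The statement about layer norms follows. Between these times, $b_1\in\mathcal C_1$ and $W_1=q_1w^\top+O(L^{-\beta})$. Since $F>0$, the predictor $W_1^\top b_1$ makes an angle $O(L^{-\beta})$ with $w_*$.

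The exceptional null set pulls back to a null set of initializations, because the gradient map is polynomial and its Jacobian at the origin is the identity. \qed

\end{document}
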